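\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Reg}{\mathrm{Regret}}

\begin{document}

\title{Minimax Regret in Online Reinforcement Learning\\ under Linear $Q^\pi$-Realizability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
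Policy iteration with linear features is usually analyzed under the assumption that every policy has a linear action-value function. For online reinforcement learning (RL) under this assumption, the best published guarantee needs $\wt O(d^7H^{11}/\varepsilon^2)$ steps to find an $\varepsilon$-optimal policy, where $d$ is the feature dimension and $H$ is the horizon. We determine the optimal rate. When rewards and values are bounded by one, the minimax regret over $K$ episodes is $\wt\Theta(\min\{K,dH\sqrt K\})$ and the sample complexity is $\wt\Theta(d^2H^2/\varepsilon^2)$ episodes. These equal the rates under linear Bellman completeness. The upper bound allows stochastic transitions, uses no simulator, has no lower-order terms and does not depend on the number of actions. Our algorithm plays a D-optimal design over the surviving parameters and uses the sampled parameter as an instrumental variable. It changes the design only after a log-determinant potential has moved in proportion to the number of episodes spent.
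\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

When the state space is large, RL algorithms represent action values through features, and their guarantees depend on what the features can express. Two conditions are classical. Value iteration relies on \emph{Bellman completeness}: the backup of every linear function is linear. Policy iteration relies on \emph{linear $Q^\pi$-realizability}: the action-value function of every policy is linear. Both generalize linear Markov decision processes (MDPs) \citep{jin2020}, and neither implies the other \citep{zanette2020}. The second has the practical advantage that adding features never destroys it.

Under Bellman completeness, the minimax regret is known to be $\wt\Theta(dH\sqrt K)$ for values bounded by one \citep{zanette2020}. Much less is known under $Q^\pi$-realizability. The first algorithms needed a simulator \citep{lattimore2020,yin2022}, and \citet{du2020} left open whether polynomially many online episodes suffice. \citet{weisz2023} showed that they do. Their sample complexity scales with $d^7$, against $d^2$ under completeness, and explore-then-commit turns it into a regret of order $K^{2/3}$. Recently, \citet{ke2026} obtained the order $d\sqrt K$ for deterministic transitions. This leaves the basic statistical question open: \emph{what is the minimax regret of online RL under linear $Q^\pi$-realizability, and is it larger than under completeness?}

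\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
\textit{Algorithm} & \textit{Setting} & \textit{Regret} & \textit{Episodes for accuracy $\varepsilon$}\\
\hline
\textbf{Algorithm \ref{alg:main}} & $Q^\pi$ & $\wt O(dH^2\sqrt K)$ & $\wt O(d^2H^4/\varepsilon^2)$\\
\citet{weisz2023} & $Q^\pi$ & -- & $\wt O(d^7H^{10}/\varepsilon^2)$\\
\citet{mhammedi2024} & $Q^\pi$ & -- & $\mathrm{poly}(d,|\mathcal A|,H,1/\varepsilon)$\\
\citet{ke2026} & $Q^\pi$, deterministic & $\wt O(dH^3\sqrt K)$ & $\wt O(d^2H^4/\varepsilon^2)$\\
\citet{zanette2020} & Bellman complete & $\wt O(dH^2\sqrt K)$ & $\wt O(d^2H^4/\varepsilon^2)$\\
\hline
\end{tabular}
\caption{Guarantees without a simulator. ``Deterministic'' refers to the transitions. The table uses rewards in $[0,1]$ and values in $[0,H]$. The rest of the paper bounds values by $1$, which divides the regret by $H$.}\label{tab}
\end{table}

\noindent\textbf{Our contributions.} We answer this question up to logarithmic factors.
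\begin{itemize}
\item Algorithm \ref{alg:main} has regret $\wt O(dH\sqrt K)$ for every $K$, with arbitrary stochastic transitions (Theorem \ref{thm:main}). A standard lower bound shows that this is optimal in each of $d$, $H$ and $K$ (Theorem \ref{thm:lower}).
\item As a consequence, $\wt O(d^2H^2/\varepsilon^2)$ episodes suffice to find an $\varepsilon$-optimal policy (Corollary \ref{cor}). On a common scale, this improves on \citet{weisz2023} by a factor $d^5H^6$.
\item The algorithm computes only $\wt O(dH)$ sampling distributions. A known misspecification $\eta$ adds $\wt O(dH\eta K)$ to its regret.
\end{itemize}

\subsection{Related works}

Table \ref{tab} lists the results closest to ours. \citet{weisz2023} reduce the problem to a linear MDP by learning to skip the states where all actions have nearly equal values. When a consistency check fails, they extract a linear constraint on the true parameters and shrink an ellipsoid around them. We use their principle that an observed nonlinearity yields a linear constraint. Our constraint is a different one, and we do not skip states. \citet{mhammedi2024} gives an oracle-efficient algorithm based on the skipping structure. The algorithm of \citet{ke2026} runs in polynomial time and allows adversarial initial states. Ours has none of these three properties.

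Several other ingredients are borrowed. Optimism at the initial state only comes from \citet{jiang2017} and \citet{zanette2020}, and the first condition of Definition \ref{def:cons} is a weighted form of the latter's constraint. Updates triggered by determinants are due to \citet{abbasi2011}. We count updates through the product of the Gram determinants of all layers, as \citet{wang2021} do for linear MDPs and \citet{qiao2023} do under global optimism. We also use D-optimal design \citep{kiefer1960}, uncertainty weights \citep{he2022}, separate data sets for separate accuracy levels \citep{auer2002}, and one-step debiasing on a fresh sample \citep[e.g.,][]{chernozhukov2018}. The idea of a changing normalization in matrix concentration (Lemma \ref{lem:matrix}) appears in \citet{goranci2026}. The new parts are the cut of Definition \ref{def:cut} and the proof that, for some batch size, it makes progress at the optimal rate (Lemma \ref{lem:accept}).

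\section{Problem setup}

\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$ and $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$. An unmarked norm is the Euclidean norm or the operator norm. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. The $r$-th largest singular value is $\sigma_r(\cdot)$, which is zero when $r$ exceeds the dimension. The symbol $\lesssim$ hides absolute constants, and $\wt O,\wt\Theta$ also hide logarithmic factors.

\noindent\textbf{Markov Decision Processes.} An episodic MDP has a measurable state space $\mathcal S$, a finite action space $\mathcal A$ of arbitrary size, and a horizon $H$. Each episode starts at a fixed state $s_1$.\footnote{A random initial state can be modeled by one extra layer with a constant feature.} At layer $h$ the learner sees $s_h$ and picks $a_h$. The pair $(r_h,s_{h+1})$ is then drawn from an unknown kernel $P_h(\cdot\mid s_h,a_h)$. The learner cannot reset to an intermediate state.

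\noindent\textbf{$Q$-values.} For a Markov policy $\pi$, let $Q_h^\pi(s,a)=\E_\pi[\sum_{t\ge h}r_t\mid s_h=s,a_h=a]$, and define $V_h^\pi(s)$ in the same way. An optimal deterministic policy $\pi^\star$ has values $Q_h^\star$ and $V_h^\star$, and we put $V^\star=V_1^\star(s_1)$. We use the scale of \citet{zanette2020}, in which values and single rewards are both of order one:
\[
|r_h|\le1,\qquad |Q_h^\pi(s,a)|\le1\quad\text{for all }\pi,h,s,a.
\]
This covers nonnegative rewards whose total is at most $1$. After division by $H$, it covers arbitrary rewards in $[0,1]$.

\noindent\textbf{Regret.} If $\pi_k$ is the policy run in episode $k$, then $\Reg(K)=\sum_{k=1}^K\big(V^\star-V_1^{\pi_k}(s_1)\big)$.

\subsection{Linear \texorpdfstring{$Q^\pi$}{Q-pi}-realizability}

The learner knows feature maps $\phi_h:\mathcal S\times\mathcal A\to\R^d$ with $\|\phi_h(s,a)\|\le1$, and a number $B\ge1$. We set $\phi_{H+1}=0$.

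\begin{assumption}\label{ass}
For every deterministic Markov policy $\pi$ and every $h\in[H]$, there is $\theta\in\R^d$ with $\|\theta\|\le B$ and $\sup_{s,a}|Q_h^\pi(s,a)-\phi_h(s,a)^\top\theta|\le\eta$.
\end{assumption}

Exact realizability is the case $\eta=0$. The assumption does not make the rewards, the transitions or the Bellman backups of linear functions linear.

\section{Main algorithm}\label{sec:alg}

The algorithm performs a binary search for $V^\star$. For each target value, it eliminates candidate parameters until it attains the target or has no candidate left. Given $K$ and a failure probability $\delta\in(0,1)$, let
\begin{gather*}
D=d+1,\qquad L=\lceil30\log(2DHBK/\delta)\rceil,\qquad \Gamma=2DHL,\qquad \beta=30\sqrt{dL},\\
\lambda=B^{-2},\qquad\zeta=K^{-7},\qquad\tau=\frac1{\Gamma L},\qquad n_\Delta=\frac{c_2L^4\Gamma}{\Delta^2},\qquad T_\Delta=\Gamma n_\Delta .
\end{gather*}
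Here $c_2$, and $c_1$ below, are absolute positive integers fixed in the proof. A \emph{level} is a number $\Delta\in\{1,\frac12,\frac14,\dots\}$ with $T_\Delta\le K$. When the level is clear we write $n$ and $T$.

\noindent\textbf{Candidates.} For $h\in[H]$, let $\Theta_h$ be a $K^{-1/2}$-net of the set $\{w:\|w\|\le B,\ \sup_{s,a}|\phi_h(s,a)^\top w|\le2\}$, contained in that set and of size at most $(3B\sqrt K)^d$. Let $\Theta_{H+1}=\{0\}$. A \emph{candidate} is an element $\theta$ of $\Theta=\Theta_1\times\dots\times\Theta_{H+1}$.

For $\vartheta\in\Theta_h$, let $a_\vartheta(s)$ maximize $\phi_h(s,a)^\top\vartheta$, with ties broken in a fixed order. The policy $\pi_\theta$ uses the rule $a_{\theta_h}$ at layer $h$. Its predicted value is $V(\theta)=\max_a\phi_1(s_1,a)^\top\theta_1$. To \emph{play} a distribution $p$ on $\Theta$ is to draw a fresh $\theta\sim p$ and run $\pi_\theta$ for one episode. We write $\E_p$ for the expectation over $\theta$ and the episode, and $J(p)$ for the expected return.

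Most objects below exist once for each layer $h\in[H]$, and we show the index $h$ only when needed. For a transition $x=(s_h,a_h,r_h,s_{h+1})$, a parameter $\vartheta\in\Theta_{h+1}$ and a candidate $\theta$, put
\[
\phi(x)=\phi_h(s_h,a_h),\qquad y_\vartheta(x)=\big(r_h,\ \phi_{h+1}(s_{h+1},a_\vartheta(s_{h+1}))\big)\in\R^D,\qquad u(\theta)=(1,\theta_{h+1})\in\R^D .
\]
Thus $y_\vartheta^\top u(\theta)$ is a backup in which $\vartheta$ chooses the next action and $\theta$ evaluates it. Separating these two roles makes the backup linear in $u(\theta)$. We have $\|y_\vartheta\|^2\le2$, $\|u(\theta)\|^2\le2B^2$ and $|y_\vartheta^\top u(\theta)|\le3$.

\begin{definition}[Design]\label{def:design}
Let $U_h(p)=\zeta I+\E_{\theta\sim p}[u_h(\theta)u_h(\theta)^\top]$. For $\cC\subseteq\Theta$, let
\[
\Psi(\cC)=\max_{p\text{ on }\cC}\ \sum_{h=1}^H\log\det U_h(p),\qquad\Psi(\emptyset)=-\infty .
\]
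The \emph{design} of $\cC\neq\emptyset$ is a fixed maximizer $p$ with at most $HD^2+1$ atoms, which exists by Carath\'eodory's theorem. For this $p$ we write $U_h=U_h(p)$ and $z_h(\theta)=U_h^{-1/2}u_h(\theta)$.
\end{definition}

\noindent\textbf{Pools.} Each level keeps its own \emph{pool} of episodes. The $i$-th episode of a pool is stored with the distribution $p_i$ that was played and, for each layer, its transition $x_i$ and a weight function $\omega_i$. For a pool of size $t$, write $\wh\nu[f]=\sum_{i\le t}\omega_i(x_i)f(x_i)$ and define
\[
\Lambda=\lambda I+\wh\nu[\phi\phi^\top],\quad W_\vartheta=\Lambda^{-1}\wh\nu[\phi y_\vartheta^\top],\quad e_\vartheta=y_\vartheta-W_\vartheta^\top\phi,\quad\omega(x)=\min\Big\{1,\frac{\tau}{\|\phi(x)\|_{\Lambda^{-1}}^2}\Big\}.
\]
So $W_\vartheta u$ is the ridge regression of $y_\vartheta^\top u$ on $\phi$, and $e_\vartheta^\top u$ is its residual. The next episodes added to the pool receive the weight function $\omega$, which depends only on $(s_h,a_h)$.

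\begin{definition}[Consistency]\label{def:cons}
A candidate $\theta$ is \emph{consistent} with a pool if, at every layer $h$,
\[
\|W_{\theta_{h+1}}u(\theta)-\theta_h\|_\Lambda\le\beta\qquad\text{and}\qquad\max_{\vartheta\in\Theta_{h+1}}\ \min_{w\in\Theta_h}\|W_\vartheta u(\theta)-w\|_\Lambda\le\beta .
\]
\end{definition}

Every candidate is consistent with the empty pool, because $\sqrt\lambda B=1$.

\noindent\textbf{Batches.} Fix a design $p$, a level, and its pool of size $t\le T$. A \emph{batch} of size $N$ consists of $2N$ independent samples.
\begin{itemize}
\item Each of the $N$ \emph{main} samples plays $p$. The $k$-th one gives a candidate $\theta^{(k)}$ and transitions $x^{(k)}$. We abbreviate $\phi^{(k)}=\phi(x^{(k)})$, $\omega^{(k)}=\omega(x^{(k)})$, $z^{(k)}=z(\theta^{(k)})$ and $\vartheta_k=\theta^{(k)}_{h+1}$.
\item Each of the $N$ \emph{replay} samples draws an index $i$ uniformly from $[T]$. If $i\le t$, it plays $p_i$ and records the new transitions $x'$ with weights $\omega'=\omega_i(x')$. If $i>t$, it uses no episode and sets $\omega'=0$. We write $\wt\nu[f]=\frac TN\sum_{l\le N}\omega_l'f(x_l')$.
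\end{itemize}

\begin{definition}[Cut]\label{def:cut}
At every layer, let $\wt W_\vartheta=W_\vartheta+\Lambda^{-1}(\wt\nu-\wh\nu)[\phi e_\vartheta^\top]$ and
\[
\wh M=\frac1N\sum_{k=1}^N\omega^{(k)}z^{(k)}\big(y_{\vartheta_k}(x^{(k)})-\wt W_{\vartheta_k}^\top\phi^{(k)}\big)^\top,\qquad
\wh\kappa=\frac TN\sum_{k=1}^N\omega^{(k)}\|\phi^{(k)}\|_{\Lambda^{-1}}^2 .
\]
A candidate $\theta$ \emph{passes the cut} if $\|\wh M_hu_h(\theta)\|^2\le\alpha_h:=c_1L(D+\wh\kappa_h)/N$ for all $h\in[H]$.
\end{definition}

The $D\times D$ matrix $\wh M$ correlates regression residuals with the whitened parameter $z$ of the policy being run. This parameter affects the outcome of a transition only through $(s_h,a_h)$, so it is a valid instrument. The replay samples correct the error of $W_\vartheta$, which depends on the data that were used to select $p$.

\noindent\textbf{Algorithmic design.} Given a batch, let $\cD^+$ be the pool with the $N$ main samples appended, each stored with $p$ and $\omega$. Let $\Lambda_h^+$ be its Gram matrices. Let $\cC^+$ consist of the current candidates $\theta\in\cC$ that pass the cut and are consistent with $\cD^+$. The \emph{gain} of the batch is
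\begin{equation}\label{eq:gain}
G=\big(\Psi(\cC)-\Psi(\cC^+)\big)+\sum_{h=1}^H\log\frac{\det\Lambda_h^+}{\det\Lambda_h}.
\end{equation}
Both terms are nonnegative. Algorithm \ref{alg:certify} keeps the design fixed and doubles the batch until $G\ge N/n$.

\begin{algorithm}[tbh]
\caption{Design-and-Cut}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $K$, $\delta$, $B$ and the features. The algorithm halts once $K$ episodes have been played.
\STATE \textbf{Initialize}: $v_0=-1$, $\ell=2$, and any distribution $\wh p$ on $\Theta$.
\WHILE{the largest power of two $\epsilon\le\ell/12$ satisfies $T_\epsilon\le K$}
\STATE Call \textsc{Certify}$(v_0+\ell/2,\epsilon)$. If it returns a distribution $p$, set $\wh p\gets p$ and $v_0\gets v_0+\ell/4$.
\STATE Set $\ell\gets3\ell/4$.
\ENDWHILE
\STATE Play $\wh p$ in all remaining episodes.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[tbh]
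\caption{\textsc{Certify}$(v,\epsilon)$}\label{alg:certify}
\begin{algorithmic}[1]
\STATE Set $\cC=\{\theta\in\Theta:V(\theta)\ge v\}$. Create an empty pool $\cD_\Delta$ for each level $\Delta\ge\epsilon$.
\WHILE{$\cC\ne\emptyset$}
\STATE Start a new \emph{round}. Let $p$ be the design of $\cC$.
\STATE For $\Delta=1,\frac12,\dots,\epsilon$ in turn, play $p$ for $n_\Delta$ episodes. Stop at the first $\Delta$ whose average return is at most $v-2\Delta$. This is the level of the round. If there is none, \textbf{return} $p$.\label{line:level}
\FOR{$N=n_\Delta,2n_\Delta,4n_\Delta,\dots$ with $N\le T_\Delta$}
\STATE Extend this round's batch for $p$ and $\cD_\Delta$ to size $N$. Compute $\cD^+$, $\cC^+$ and $G$.
\STATE If $G\ge N/n_\Delta$, \emph{accept}: set $\cC\gets\cC^+$ and $\cD_\Delta\gets\cD^+$, and leave the for loop.
\ENDFOR
\STATE If no batch was accepted, \textbf{return} ``no''.\label{line:fail}
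\ENDWHILE
\STATE \textbf{return} ``no''.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Computational efficiency.} The algorithm enumerates a net of exponential size. Our guarantee, like those of \citet{zanette2020} and \citet{weisz2023}, is statistical only.

\section{Main results}

\begin{theorem}[Main theorem]\label{thm:main}
Suppose Assumption \ref{ass} holds with $\eta\le1/\sqrt K$. With probability at least $1-\delta$, Algorithm \ref{alg:main} satisfies
\[
\Reg(K)\lesssim dH\sqrt K\,\log^3(2DHBK/\delta).
\]
On every run it computes $O(dHL^3)$ designs.
\end{theorem}

Section \ref{sec:sketch} outlines the proof and Appendix \ref{app:main} gives it in full.

\noindent\textbf{Minimax optimality.} The matching lower bound places $H$ linear bandits in sequence. This is the idea \citet{zanette2020} use under completeness. Appendix \ref{app:lower} verifies it under our assumptions.

\begin{theorem}[Lower bound]\label{thm:lower}
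Let $d\ge2$ and $H,K\ge1$. There are feature maps such that, for every algorithm, some MDP satisfying Assumption \ref{ass} with $\eta=0$ and $B=\sqrt d$ has $\E[\Reg(K)]\ge\frac1{16}\min\{K,dH\sqrt K\}$. Likewise, a policy output after $K$ episodes has expected suboptimality at least $\frac1{16}\min\{1,dH/\sqrt K\}$ on some such MDP.
\end{theorem}

The regret never exceeds $2K$, so the minimax regret is $\wt\Theta(\min\{K,dH\sqrt K\})$.

\noindent\textbf{Sample complexity and misspecification.} The main theorem has two direct consequences.

\begin{corollary}\label{cor}
(i) For $\varepsilon\in(0,1)$, there is $K=\wt O(d^2H^2/\varepsilon^2)$ such that, if $\eta\le1/\sqrt K$, the uniform mixture of $\pi_1,\dots,\pi_K$ is $\varepsilon$-optimal with probability at least $1-\delta$.
(ii) For any known $\eta\le1$, regret $\wt O(dH\sqrt K+dH\eta K)$ is attainable with probability at least $1-\delta$.
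\end{corollary}

\begin{proof}
(i) The suboptimality of the mixture is $\Reg(K)/K$. (ii) If $\eta>1/\sqrt K$, restart the algorithm every $K'=\lfloor\eta^{-2}\rfloor$ episodes with failure probability $\delta/K$. The regret is $\lceil K/K'\rceil\cdot\wt O(dH\sqrt{K'})$.
\end{proof}

\noindent\textbf{Rewards in $[0,1]$.} If each reward lies in $[0,1]$ and values range up to $H$, rescaling gives the bounds in Table \ref{tab}. They remain optimal in $d$ and $K$. After rescaling, however, this is a smaller class than ours, and the lower bound that it inherits from linear MDPs is $\Omega(dH^{3/2}\sqrt K)$ \citep{zhou2021}. For this class we leave a gap of $\sqrt H$.

\section{Proof sketch}\label{sec:sketch}

This section is informal and ignores logarithmic factors.

\subsection{Upper bound}

\noindent\textbf{The true parameter passes the cut.} Let $u^\circ$ correspond to $Q_{h+1}^\star$. For any $\vartheta$, the conditional mean of $y_\vartheta^\top u^\circ$ is the action value of the policy that uses $a_\vartheta$ for one step and then acts optimally. It is therefore linear in $\phi$, and its residual is uncorrelated with the instrument. So $M=\E\wh M$ satisfies $Mu^\circ\approx0$.

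\noindent\textbf{A bad design makes $M$ large.} In a round of level $\Delta$, the candidates drawn from $p$ overpredict their values by at least $\Delta$ on average. This overprediction is a sum of Bellman errors. Consistency controls the part of each error that the regression explains. The remaining part is exactly $-\tr(M_hU_h^{1/2})$. So either the Gram determinants grow quickly, or $\sum_h\|M_hU_h^{1/2}\|_*\gtrsim\Delta$.

\noindent\textbf{Some batch size has a large gain.} Suppose that one layer has $r$ singular values of size $\Delta/r$. The estimation error has Frobenius norm about $\sqrt{d/N}$, so these singular values are detected when $N\approx rd/\Delta^2$. The cut then shrinks the design ellipsoid in $r$ directions at once, and $\Psi$ drops by about $r$. The cost per unit of gain is $d/\Delta^2$, whatever $r$ is. If the error is spread over the layers, the cost is at most $dH/\Delta^2\approx n_\Delta$. Doubling finds a suitable $N$ without knowledge of the spectrum.

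\noindent\textbf{Summing up.} The total gain available to a level is about $dH$. Level $\Delta$ therefore uses about $d^2H^2/\Delta^2$ episodes, each with regret $O(\Delta)$. Summing over $\Delta\gtrsim dH/\sqrt K$ gives $dH\sqrt K$.

\subsection{Lower bound}

We use one state and an independent linear bandit on the hypercube at each layer. A constant feature absorbs the value of the later layers. There are $(d-1)H$ unknown signs, and for large $K$ each costs $\Omega(\sqrt K)$.

\section{Conclusion and future work}

When rewards and values are of order one, linear $Q^\pi$-realizability and linear Bellman completeness have the same minimax regret up to logarithmic factors. We have not shown that this rate can be attained efficiently, or that the misspecification term in Corollary \ref{cor} is optimal. Closing the $\sqrt H$ gap for rewards in $[0,1]$ is also left open, and may require a cut that adapts to the variance.

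\newpage
\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We analyze the while loop of Algorithm \ref{alg:main} as if it were never interrupted. The actual run is a prefix of this one, and every episode has nonnegative regret.

If $K<T_1$, no call is made and the regret is at most $2K\le2\sqrt{T_1K}\lesssim dHL^3\sqrt K$. So we assume $K\ge T_1\ge L^4\Gamma^2$. We will often use $n\ge L^4\Gamma$, $T\le K$ and $T\tau=n/L$. Hidden constants do not depend on $c_1$ until it is fixed in Lemma \ref{lem:batch}, and do not depend on $c_2$ until it is fixed in Lemma \ref{lem:accept}.

\subsection{Proof of the bound on the number of designs}

\begin{lemma}\label{lem:count}
There are at most $L$ calls and at most $L$ levels. In each call and for each level $\Delta$:
\begin{itemize}
\item the pool $\cD_\Delta$ has size at most $T_\Delta$ at the start of every round;
\item at most $\Gamma+1$ rounds have level $\Delta$, and together they use at most $8T_\Delta$ episodes.
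\end{itemize}
\end{lemma}

\begin{proof}
Every level is at least $K^{-1/2}$, and $\ell$ shrinks by a factor $3/4$ per call. This gives the first sentence.

We have $\zeta I\preceq U_h(p)\preceq(\zeta+2B^2)I$. So, on nonempty sets, $\Psi$ ranges over an interval of length at most $DH\log(1+2B^2K^7)\le DHL$. It does not increase during a call. Also, a pool of size at most $2T$ has $\sum_h\log\det(\Lambda_h/\lambda)\le dH\log(1+2KB^2)\le DHL$.

Suppose the pool has size at most $T$ before a round that accepts a nonempty $\cC^+$. Afterwards its size is at most $2T$. By the previous paragraph, the gains accepted so far at this level sum to at most $\Gamma$. Each accepted batch has $N\le nG$, so the size is in fact at most $n\Gamma=T$. The first item follows by induction.

Each such round has $G\ge1$, so there are at most $\Gamma$ of them. Any other round ends the call, and it has $N\le T$. A round with final batch size $N$ uses at most $\frac43n+2N\le4N$ episodes. The second item follows.
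\end{proof}

Hence there are at most $3L^2\Gamma=O(dHL^3)$ rounds, and each computes one design. This number is at most $K$.

\subsection{Regression on a pool}

By Assumption \ref{ass} and $\eta\le1/\sqrt K$, for every deterministic $\pi$ the function $Q_h^\pi$ is uniformly within $2/\sqrt K$ of $\phi_h^\top w$ for some $w\in\Theta_h$. Fix a candidate $\theta^\circ$ that approximates $Q^\star$ in this sense at every layer, and let $u^\circ=u(\theta^\circ)$.

\begin{lemma}\label{lem:linear}
For every $h\in[H]$ and $\vartheta\in\Theta_{h+1}$, there is $w_\vartheta\in\Theta_h$ such that
\[
\big|\E[y_\vartheta^\top u^\circ\mid s_h,a_h]-\phi^\top w_\vartheta\big|\le4/\sqrt K\quad\text{for all }(s_h,a_h).
\]
For $\vartheta=\theta^\circ_{h+1}$ we may take $w_\vartheta=\theta_h^\circ$.
\end{lemma}

\begin{proof}
If $\vartheta=\theta_{h+1}^\circ$, then $y_\vartheta^\top u^\circ$ is within $2/\sqrt K$ of $r_h+V_{h+1}^\star(s_{h+1})$, whose conditional mean is $Q_h^\star$. For any other $\vartheta$, it is within $2/\sqrt K$ of $r_h+Q_{h+1}^\star(s_{h+1},a_\vartheta(s_{h+1}))$. The conditional mean of this variable is $Q_h^\pi$, where $\pi$ uses $a_\vartheta$ at layer $h+1$ and follows $\pi^\star$ elsewhere. Approximating $Q_h^\star$ or $Q_h^\pi$ in the net costs another $2/\sqrt K$.
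\end{proof}

For a pool of size $t$, let $\nu$ be the measure given by $\nu[f]=\sum_{i\le t}\E_{p_i}[\omega_i(x)f(x)]$. Here $f$ is held fixed in the expectation, even if it depends on the pool. Put
\[
\Sigma=\lambda I+\nu[\phi\phi^\top],\qquad\bar W_\vartheta=W_\vartheta+\Lambda^{-1}(\nu-\wh\nu)[\phi e_\vartheta^\top],\qquad\bar e_\vartheta=y_\vartheta-\bar W_\vartheta^\top\phi .
\]
Given a pool of size at most $T$, the replay measure $\wt\nu$ has mean $\nu$, so $\wt W_\vartheta$ has mean $\bar W_\vartheta$. The Gram matrix of a pool only grows, and therefore
\begin{equation}\label{eq:weights}
\omega_i(x)\le\omega(x)\le1\quad\text{and}\quad\omega(x)\|\phi(x)\|_{\Lambda^{-1}}^2\le\tau\qquad\text{for all $x$ and $i\le t$}.
\end{equation}

\begin{lemma}\label{lem:pool}
Fix a call and a level. With probability at least $1-K^4e^{-L}$, the following hold at every layer, for the empty pool and for every pool $\cD^+$ formed at this level.
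\begin{enumerate}
\item[(a)] $\Sigma\preceq2\Lambda$.
\item[(b)] The candidate $\theta^\circ$ is consistent, and $\|\bar W_\vartheta u^\circ-w_\vartheta\|_\Lambda\le73$ for all $\vartheta$.
\item[(c)] If $\theta$ is consistent and $u=u(\theta)$, then $\|\bar W_{\theta_{h+1}}u-\theta_h\|_\Lambda\le3\beta$. Moreover, for all $x$ and $\vartheta$,
\[
\sqrt{\omega(x)}\,\big(|e_\vartheta(x)^\top u|+|\bar e_\vartheta(x)^\top u|\big)\lesssim1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
List the main samples of this call and level in order. By Lemma \ref{lem:count} there are at most $2T\le2K$, and we pad the list with samples of weight zero. Every pool in the statement is a prefix of the list. The pair $(p_i,\omega_i)$ is determined before sample $i$ is drawn.

\emph{Two concentration events.} Apply Lemma \ref{lem:matrix} to $X_i=\omega_i(x_i)\phi(x_i)\phi(x_i)^\top$ with $b=\tau$ and $\xi=\Gamma^{-1/2}\le1/3$. Take $R_i$ to be the Gram matrix that defines $\omega_i$. Since $\tau L/\xi=\xi$, we obtain $\pm(\Lambda-\Sigma)\preceq\xi(\Sigma+\Lambda)$. This gives (a), and then
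\begin{equation}\label{eq:gram}
\|(\Lambda-\Sigma)f\|_{\Lambda^{-1}}\le3\Gamma^{-1/2}\|f\|_\Lambda\qquad\text{for all }f\in\R^d .
\end{equation}

Next consider the functions $g=y_\vartheta^\top u-\phi^\top w$ with $\vartheta\in\Theta_{h+1}$, $u\in\{1\}\times\Theta_{h+1}$ and $w\in\Theta_h$. There are at most $e^{dL}$ of them, and $|g|\le5$. Apply Lemma \ref{lem:self} to $X_i=\omega_i(x_i)\phi(x_i)g(x_i)/5$ with $b=2dL$. Its normalizing matrix is at most $\Lambda+\Sigma\preceq3\Lambda$. So, for all such $g$,
\begin{equation}\label{eq:dev}
\|(\wh\nu-\nu)[\phi g]\|_{\Lambda^{-1}}\le5\sqrt{3\cdot5dL}\le20\sqrt{dL}.
\end{equation}
Over all layers, these events fail with probability at most $H(8dK^2+1)e^{-L}\le K^4e^{-L}$.

\emph{Two identities.} For $g$ as above, put $f=W_\vartheta u-w$. Then $e_\vartheta^\top u=g-\phi^\top f$, and the definitions give
\begin{align}
\Lambda f&=\wh\nu[\phi g]-\lambda w,\label{eq:id1}\\
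\Lambda(\bar W_\vartheta u-w)&=\Lambda f+(\nu-\wh\nu)[\phi g]+(\Lambda-\Sigma)f=\nu[\phi g]-\lambda w+(\Lambda-\Sigma)f.\label{eq:id2}
\end{align}
Note that $\|\lambda w\|_{\Lambda^{-1}}\le\sqrt\lambda B=1$.

\emph{Proof of (b).} Take $u=u^\circ$ and $w=w_\vartheta$. The weights depend only on $(s_h,a_h)$. So for any $\psi\in\R^d$, Lemma \ref{lem:linear}, Cauchy--Schwarz and (a) give
\[
\psi^\top\nu[\phi g]\le\frac4{\sqrt K}\,\nu[|\phi^\top\psi|]\le\frac4{\sqrt K}\sqrt{2K}\,\|\psi\|_\Sigma\le8\|\psi\|_\Lambda .
\]
Thus $\|\nu[\phi g]\|_{\Lambda^{-1}}\le8$. By \eqref{eq:dev} and \eqref{eq:id1}, $\|f\|_\Lambda\le20\sqrt{dL}+9\le\beta$, so $\theta^\circ$ is consistent. By \eqref{eq:gram} and the last expression in \eqref{eq:id2}, $\|\bar W_\vartheta u^\circ-w_\vartheta\|_\Lambda\le9+3\beta\Gamma^{-1/2}\le73$.

\emph{Proof of (c).} For each $\vartheta$, consistency provides $w\in\Theta_h$ with $\|f\|_\Lambda\le\beta$, and we may take $w=\theta_h$ when $\vartheta=\theta_{h+1}$. By \eqref{eq:gram}, \eqref{eq:dev} and the middle expression in \eqref{eq:id2}, $\|\bar W_\vartheta u-w\|_\Lambda\le3\beta$. So $|e_\vartheta^\top u|$ and $|\bar e_\vartheta^\top u|$ are at most $5+3\beta\|\phi\|_{\Lambda^{-1}}$. We conclude by \eqref{eq:weights} and $\beta\sqrt\tau\le30$.
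\end{proof}

Part (b) is the purpose of the replay correction: it reduces the regression error for $u^\circ$ from order $\sqrt{dL}$ to a constant.

\subsection{Accuracy of the cut}

Let $p$ be the design of $\cC$, and let $p'$ be any distribution on $\cC$. The objective in Definition \ref{def:design} has a nonpositive derivative at $p$ in the direction $p'-p$. This says that
\begin{equation}\label{eq:kw}
\sum_{h=1}^H\tr\big(U_h^{-1}U_h(p')\big)\le DH .
\end{equation}
Taking a point mass for $p'$ gives $\|z_h(\theta)\|^2\le DH$ on $\cC$. By definition we also have $\E_p[zz^\top]\preceq I$. We will use the following consequence of Cauchy--Schwarz, valid for any random vector $Z$ and scalar $F$:
\begin{equation}\label{eq:bessel}
\|\E[ZF]\|^2\le\|\E[ZZ^\top]\|\cdot\E[F^2].
\end{equation}
Given the history before a batch, the means of $\wh M$ and $\wh\kappa$ are
\[
M=\E_p\big[\omega(x)\,z(\theta)\,\bar e_{\theta_{h+1}}(x)^\top\big],\qquad\kappa=T\,\E_p\big[\omega(x)\|\phi(x)\|_{\Lambda^{-1}}^2\big].
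\]
Neither depends on $N$.

\begin{lemma}\label{lem:batch}
Let $c_1$ be a large enough absolute constant. Condition on a history up to the start of a batch, and suppose its pool satisfies (a)--(c) of Lemma \ref{lem:pool}. With probability at least $1-K^4e^{-L}$, for every layer and every size $N$ tried in the round,
\[
\text{(i) }\ |\wh\kappa-\kappa|\le\frac\kappa2+2,\qquad\text{(ii) }\ \|\wh Mu^\circ\|^2\le\alpha,\qquad\text{(iii) }\ \|(\wh M-M)U^{1/2}\|_F^2\le2\alpha,\qquad\text{(iv) }\ \zeta\|\wh M\|_F^2\le\alpha .
\]
\end{lemma}

\begin{proof}
We may generate $T$ main samples and $T$ replay samples in advance. The two sequences are independent and each is i.i.d. The batch of size $N$ uses the first $N$ of each. Fix $N$ and a layer.

Apply Lemma \ref{lem:matrix} to the scalars $\omega^{(k)}\|\phi^{(k)}\|^2_{\Lambda^{-1}}$ with $R_k=1$, $b=\tau$ and $\xi=1/2$. Since $\tau LT=n\le N$, this gives (i). Apply it also to $z^{(k)}z^{(k)\top}$ with $R_k=I$, $b=DH$ and $\xi=1$. Since $N\ge DHL$, this gives
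\begin{equation}\label{eq:zz}
\frac1N\sum_kz^{(k)}z^{(k)\top}\preceq3I .
\end{equation}

Let $u=u(\theta')$, where $\theta'$ is either $\theta^\circ$ or an atom of $p$. In both cases $\theta'$ is consistent with the pool. For $\theta^\circ$ this is (b). For an atom it holds because $\cC$ is filtered whenever a pool changes and never grows. So (c) applies to $u$. Write $(\wh M-M)u=S_1-S_2$, where
\[
S_1=\frac1N\sum_k\omega^{(k)}z^{(k)}\,\bar e_{\vartheta_k}(x^{(k)})^\top u-Mu,\qquad
S_2=\frac1N\sum_k\omega^{(k)}z^{(k)}\phi^{(k)\top}(\wt W_{\vartheta_k}-\bar W_{\vartheta_k})u .
\]

\emph{Noise of the main samples.} The summands in $S_1$ are i.i.d.\ with mean $Mu$. By (c) their norms are $\lesssim\|z^{(k)}\|$. We have $\|z\|^2\le DH$ and $\E_p\|z\|^2\le D$. Lemma \ref{lem:bern} and $N\ge HL$ give
\[
\|S_1\|\lesssim\sqrt{DL/N}+\sqrt{DH}\,L/N\lesssim\sqrt{DL/N}.
\]

\emph{Noise of the replay samples.} Condition on main samples that satisfy \eqref{eq:zz}. Since $\wt W_\vartheta-\bar W_\vartheta=\Lambda^{-1}(\wt\nu-\nu)[\phi e_\vartheta^\top]$, we have $S_2=\frac1N\sum_l(\chi_l-\E\chi_l)$ for the i.i.d.\ vectors
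\[
\chi_l=\frac TN\sum_kz^{(k)}\,\omega^{(k)}\omega_l'\,\big(\phi^{(k)\top}\Lambda^{-1}\phi(x_l')\big)\,e_{\vartheta_k}(x_l')^\top u .
\]
Apply \eqref{eq:bessel} to the uniform distribution on $k$, and use \eqref{eq:zz}, (c) and $\omega_l'\le\omega(x_l')$. This gives
\[
\|\chi_l\|^2\lesssim\frac{T^2}N\sum_k\omega^{(k)}\omega_l'\big(\phi^{(k)\top}\Lambda^{-1}\phi(x_l')\big)^2 .
\]
By \eqref{eq:weights}, the right side is at most $T\tau\wh\kappa\le N\wh\kappa/L$. By (a), $\E[\omega'\phi(x')\phi(x')^\top]\preceq2\Lambda/T$, so the right side has mean at most $2\wh\kappa$. Lemma \ref{lem:bern} gives $\|S_2\|\lesssim\sqrt{\wh\kappa L/N}$. Altogether,
\begin{equation}\label{eq:noise}
\|(\wh M-M)u\|^2\lesssim L(D+\wh\kappa)/N .
\end{equation}
There are at most $H$ layers, $L$ sizes and $HD^2+2$ vectors $u$. The total failure probability is at most $HL\big(4DK^2+4(HD^2+2)\big)e^{-L}\le K^4e^{-L}$.

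\emph{Bias at $u^\circ$.} Given $\theta$ and $(s_h,a_h)$, the pair $(r_h,s_{h+1})$ has law $P_h(\cdot\mid s_h,a_h)$. Let $F=\omega\,\E_p[\bar e_{\theta_{h+1}}^\top u^\circ\mid\theta,s_h,a_h]$, so that $Mu^\circ=\E_p[zF]$. By Lemma \ref{lem:linear} and (b), $|F|\le\omega\,(4/\sqrt K+73\|\phi\|_{\Lambda^{-1}})$. By \eqref{eq:bessel}, (i) and $N\le T\le K$,
\[
\|Mu^\circ\|^2\lesssim\frac1K+\frac\kappa T\lesssim\frac{1+\wh\kappa}N .
\]
We now fix $c_1$ so large that this bound and \eqref{eq:noise} imply (ii), and that \eqref{eq:noise} implies $\|(\wh M-M)u\|^2\le\alpha$ for every atom of $p$.

\emph{The regularizer $\zeta$.} The measures $\wh\nu$ and $\wt\nu$ are sums of weighted point masses whose coefficients, before weighting, total at most $T$. Using \eqref{eq:weights} and $\tau\le1$, we get in turn
\[
\|\Lambda^{1/2}W_\vartheta\|\le2T,\qquad\sqrt\omega\,\|e_\vartheta\|\le4T,\qquad\|\Lambda^{1/2}\wt W_\vartheta\|\le10T^2,\qquad\|\wh M\|_F\le12T^2\sqrt{DH}\le12K^{5/2}.
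\]
The last bound holds for every outcome of the batch, so it also holds for $M$. Since $K\ge576$, both $\zeta\|\wh M\|_F^2$ and $\zeta\|\wh M-M\|_F^2$ are at most $1/K\le\alpha$. This proves (iv). It also proves (iii), because
\[
\|(\wh M-M)U^{1/2}\|_F^2=\E_{\theta'\sim p}\|(\wh M-M)u(\theta')\|^2+\zeta\|\wh M-M\|_F^2 .\qedhere
\]
\end{proof}

\noindent\textbf{The good event.} Consider an episode in which $p$ is played and the policy $\pi$ is drawn. Its return minus $J(p)$ is the sum of $V_1^\pi(s_1)-J(p)$ and the $H$ terms $r_h+V_{h+1}^\pi(s_{h+1})-Q_h^\pi(s_h,a_h)$. These are martingale differences bounded by $3$. By the Azuma--Hoeffding inequality, an average of $n_\Delta$ returns in line \ref{line:level} of Algorithm \ref{alg:certify} is within $\Delta$ of $J(p)$, except with probability $2\exp(-n_\Delta\Delta^2/(18(H+1)))\le2e^{-L}$.

Let $\mathcal E$ be the event that all these averages are accurate and that the conclusions of Lemmas \ref{lem:pool} and \ref{lem:batch} hold throughout the run. There are at most $K$ pairs of a call and a level, and at most $K$ rounds. Hence $\mathbb P(\mathcal E^c)\le3K^5e^{-L}\le\delta/2$.

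On $\mathcal E$, the design of a round of level $\Delta$ satisfies
\begin{equation}\label{eq:level}
\Delta\le v-J(p)\le6\Delta .
\end{equation}
The upper bound holds because line \ref{line:level} did not stop at $2\Delta$, and it is trivial for $\Delta=1$. In the same way, a returned design satisfies $v-J(p)\le3\epsilon$.

\subsection{Every round makes progress}

\begin{lemma}\label{lem:volume}
Work on $\mathcal E$ and consider a batch of size $N$. Let $\wh A_h=\wh M_hU_h^{1/2}$. Let $\rho_h(N)$ be the largest $r\in[D]$ with $r\,\sigma_r(\wh A_h)^2\ge14\alpha_h$, or $0$ if there is none. Then $\Psi(\cC)-\Psi(\cC^+)\ge\sum_h\rho_h(N)$.
\end{lemma}

\begin{proof}
We may assume $\cC^+\neq\emptyset$. Let $p'$ be its design, and let $X_h=U_h^{-1/2}U_h(p')U_h^{-1/2}$. Every atom of $p'$ passes the cut. Together with Lemma \ref{lem:batch}(iv), this gives $\tr(\wh A_hX_h\wh A_h^\top)\le2\alpha_h$.

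Put $Y_h=I+\frac{\rho_h}{2\alpha_h}\wh A_h^\top\wh A_h$. All its eigenvalues are at least $1$, and $\rho_h$ of them are at least $8$. So $\log\det Y_h\ge2\rho_h$. Applying $\log s\le s-1$ to the eigenvalues of $Y_h^{1/2}X_hY_h^{1/2}$ gives
\[
\log\det X_h+2\rho_h\le\tr(X_hY_h)-D\le\tr X_h-D+\rho_h .
\]
Summing over $h$ and using \eqref{eq:kw}, we get $\Psi(\cC^+)-\Psi(\cC)=\sum_h\log\det X_h\le-\sum_h\rho_h$.
\end{proof}

\begin{lemma}\label{lem:accept}
Let $c_2$ be a large enough absolute constant. On $\mathcal E$, every round that is assigned a level accepts a batch.
\end{lemma}

\begin{proof}
Suppose a round of level $\Delta$ accepts no size in $\mathcal N=\{2^jn:j\ge0,\ 2^j\le\Gamma\}$. Then $G<N/n$ for every $N\in\mathcal N$. Let $A_h=M_hU_h^{1/2}$. We will derive a contradiction with \eqref{eq:level}.

\emph{Step 1: the pool covers the design.} For positive semidefinite $Z$ we have $\det(I+Z)\ge1+\tr Z$. At $N=n$, the second term of \eqref{eq:gain} therefore gives
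\[
1>G\ge\sum_h\log(1+\wh\kappa_h/\Gamma)\ge\log\Big(1+\sum_h\wh\kappa_h/\Gamma\Big).
\]
So $\sum_h\wh\kappa_h\le2\Gamma$ at this size. By Lemma \ref{lem:batch}(i),
\begin{equation}\label{eq:kappa}
\sum_h\kappa_h\le4\Gamma+4H\le5\Gamma .
\end{equation}

\emph{Step 2: the nuclear norms are small.} By Lemma \ref{lem:volume}, $\sum_h\rho_h(N)<N/n$ for every $N\in\mathcal N$. In particular $\rho_h(n)=0$. Define
\[
q_h=\frac1H+\sum_{N\in\mathcal N}\frac nN\rho_h(N).
\]
Then $\sum_hq_h\le1+|\mathcal N|\le L$, and $\rho_h(N)<q_hN/n$ for every $N\in\mathcal N$.

Fix $h$ and $r\in[D]$, and let $N^*=rn/q_h$. Note that $N^*\le DHn\le T$. Let $N$ be the largest element of $\mathcal N$ that is at most $N^*$, or $N=n$ if there is none. In both cases $N>N^*/2$ and $\rho_h(N)<r$.

For this batch size, $\sigma_r(\wh A_h)^2<14\alpha_h/r$ by the definition of $\rho_h$. Also $\sigma_r(A_h-\wh A_h)^2\le2\alpha_h/r$ by Lemma \ref{lem:batch}(iii), and $\alpha_h\lesssim L(D+\kappa_h)/N$ by Lemma \ref{lem:batch}(i). Weyl's inequality gives
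\[
\sigma_{2r-1}(A_h)\le\sigma_r(\wh A_h)+\sigma_r(A_h-\wh A_h)\le6\sqrt{\frac{\alpha_h}r}\lesssim\frac1r\sqrt{\frac{L(D+\kappa_h)q_h}n}.
\]
The matrix $A_h$ does not depend on $N$, so these bounds hold for all $r$ at once. We have $\|A_h\|_*\le2\sum_r\sigma_{2r-1}(A_h)$ and $\sum_{r\le D}1/r\le L$. By Cauchy--Schwarz and \eqref{eq:kappa},
\begin{equation}\label{eq:nuclear}
\sum_h\|A_h\|_*\lesssim\frac{L^{3/2}}{\sqrt n}\sqrt{\sum_h(D+\kappa_h)}\sqrt{\sum_hq_h}\lesssim L^2\sqrt{\frac\Gamma n}=\frac\Delta{\sqrt{c_2}} .
\end{equation}

\emph{Step 3: the design is nearly as good as predicted.} Every $\theta\in\cC$ has $V(\theta)\ge v$. Under $\pi_\theta$ we have $y_{\theta_{h+1}}^\top u(\theta)=r_h+\phi_{h+1}(s_{h+1},a_{h+1})^\top\theta_{h+1}$. Telescoping and \eqref{eq:level} give
\begin{equation}\label{eq:tele}
\Delta\le\E_p[V(\theta)]-J(p)=\sum_h\E_p[\gamma_h],\qquad\text{where }\gamma_h=\phi^\top\theta_h-y_{\theta_{h+1}}^\top u(\theta).
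\end{equation}
With $u=u(\theta)$, split
\[
\gamma_h=(1-\omega)\gamma_h+\omega\,\phi^\top(\theta_h-\bar W_{\theta_{h+1}}u)-\omega\,\bar e_{\theta_{h+1}}^\top u .
\]
We bound the expectations of the three terms.
\begin{itemize}
\item We have $|\gamma_h|\le5$. Also $1-\omega\le\omega\|\phi\|_{\Lambda^{-1}}^2/\tau$, because the right side equals $1$ when $\omega<1$. So the first is at most $5\kappa_h/(T\tau)=5L\kappa_h/n$.
\item By Lemma \ref{lem:pool}(c) and Jensen's inequality, the second is at most $3\beta\sqrt{\kappa_h/T}$.
\item Since $u=U^{1/2}z$, the third equals $-\tr(M_hU_h^{1/2})$, which is at most $\|A_h\|_*$.
\end{itemize}
Substituting these bounds, \eqref{eq:kappa} and \eqref{eq:nuclear} into \eqref{eq:tele}, we get
\[
\Delta\lesssim\frac{L\Gamma}n+\sqrt{\frac{dHL}n}+\frac\Delta{\sqrt{c_2}}\lesssim\frac\Delta{\sqrt{c_2}} .
\]
The hidden constant does not depend on $c_2$. We fix $c_2$ large enough that this is a contradiction.
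\end{proof}

\subsection{Proof of regret bound}

\begin{proof}[Proof of regret bound]
Work on $\mathcal E$. By Lemma \ref{lem:accept}, line \ref{line:fail} of Algorithm \ref{alg:certify} never returns. By Lemma \ref{lem:pool}(b) and Lemma \ref{lem:batch}(ii), no round removes $\theta^\circ$. So a call returns ``no'' only if $V(\theta^\circ)<v$, and then $V^\star<v+2/\sqrt K\le v+\ell/4$. If a call returns $p$, then $J(p)\ge v-3\epsilon\ge v-\ell/4$. Since $v=v_0+\ell/2$, induction shows that Algorithm \ref{alg:main} maintains
\[
v_0\le J(\wh p)\le V^\star\le v_0+\ell .
\]

Define the \emph{cost} of an episode in which $p$ is played as $V^\star-J(p)$. Consider a call with accuracy $\epsilon$. As $\ell<24\epsilon$, we have $V^\star\le v+12\epsilon$. A round of level $\Delta\ge\epsilon$ plays only its own design and the designs of earlier rounds of the same level and call. By \eqref{eq:level}, each of its episodes costs at most $18\Delta$. A round that returns its design has at most $\frac43n_\epsilon$ episodes, each of cost at most $15\epsilon$. By Lemma \ref{lem:count}, the whole call costs at most
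\[
\sum_{\Delta\ge\epsilon}8T_\Delta\cdot18\Delta+20\,n_\epsilon\epsilon\lesssim T_1/\epsilon .
\]

The widths $\ell\in[12\epsilon,24\epsilon)$ decrease geometrically, and every call has $\epsilon\ge\sqrt{T_1/K}$. So all calls together cost $\lesssim\sqrt{T_1K}$. When the while loop ends, $\ell<24\sqrt{T_1/K}$, so the remaining episodes cost at most $24\sqrt{T_1K}$.

Finally, $\Reg(K)$ differs from the total cost of the first $K$ episodes by a sum of $K$ martingale differences bounded by $2$. This sum is at most $\sqrt{8KL}$, except with probability $e^{-L}\le\delta/2$. Since $\sqrt{T_1}=\sqrt{c_2}\,L^2\Gamma\lesssim dHL^3$, the theorem follows.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $m=d-1$ and $\mu=\min\{1/(2mH),\,1/(4\sqrt K)\}$. There is one state, the action space is $\{\pm1\}^m$, and $\phi_h(a)=(1,a)/\sqrt d$. An instance is a sign array $b\in\{\pm1\}^{H\times m}$. At layer $h$ the reward is $\pm1$ with mean $\mu\langle a,b_h\rangle$.

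Every policy has $Q_h^\pi(a)=V_{h+1}^\pi+\mu\langle a,b_h\rangle\in[-\frac12,\frac12]$. This function is linear in $\phi_h$, with parameter $\sqrt d\,(V_{h+1}^\pi,\mu b_h)$ of norm at most $\sqrt d$. The suboptimality of an action sequence is $2\mu$ times the number of pairs $(h,j)$ with $a_{h,j}\ne b_{h,j}$.

Flipping $b_{h,j}$ changes only the rewards at layer $h$. It moves their success probabilities by $\mu$ within $[\frac14,\frac34]$, so each episode contributes at most $6\mu^2$ to the KL divergence. By the chain rule and Pinsker's inequality, the laws of the whole interaction under the two instances are within $\sqrt{3K}\mu\le\frac12$ in total variation.

Now draw $b$ uniformly. In each episode, each coordinate $a_{h,j}$ is wrong with probability at least $\frac14$. The same holds for an action sequence drawn from the output policy. In either case the expected suboptimality is at least
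\[
\frac{\mu mH}2=\min\Big\{\frac14,\frac{mH}{8\sqrt K}\Big\}\ge\frac1{16}\min\Big\{1,\frac{dH}{\sqrt K}\Big\}.
\]
Both claims hold on average over $b$, so each holds for some $b$.
\end{proof}

\section{Assisting technical lemmas}

In this section $\E_{i-1}$ denotes conditional expectation given the past of a filtration.

\begin{lemma}[Vector Bernstein inequality, \citealp{pinelis1994}]\label{lem:bern}
Let $\chi_1,\dots,\chi_N$ be i.i.d.\ Euclidean vectors with $\|\chi_l\|\le b$ and $\E\|\chi_l\|^2\le\sigma^2$. With probability at least $1-2e^{-L}$,
\[
\Big\|\frac1N\sum_l\chi_l-\E\chi_1\Big\|\le\sqrt{\frac{2\sigma^2L}N}+\frac{4bL}N .
\]
\end{lemma}

The next lemma combines the method of mixtures \citep{abbasi2011} with the normalization of \citet{bercu2008}.

\begin{lemma}\label{lem:self}
Let $X_i\in\R^d$ be adapted with $\|X_i\|\le1$. Put
\[
S_t=\sum_{i\le t}(X_i-\E_{i-1}X_i),\qquad C_t=2\lambda I+\sum_{i\le t}\big(X_iX_i^\top+\E_{i-1}[X_iX_i^\top]\big).
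\]
With probability at least $1-e^{-b}$, we have $\|S_t\|_{C_t^{-1}}^2\le2b+d\log(1+t/\lambda)$ for all $t$.
\end{lemma}

\begin{proof}
For real $s$ we have $e^{s-s^2/2}\le1+s+s^2/2$. Indeed, $\log(1+s+s^2/2)-s+s^2/2$ vanishes at $0$ and its derivative has the sign of $s$. So $\E e^{Z-Z^2/2}\le e^{\E Z+\E Z^2/2}$ for every bounded $Z$. It follows that $\exp(\psi^\top S_t-\frac12\psi^\top(C_t-2\lambda I)\psi)$ is a supermartingale for each $\psi\in\R^d$.

Averaging over a centered Gaussian $\psi$ with covariance $(2\lambda)^{-1}I$ gives the supermartingale $\det(C_t/2\lambda)^{-1/2}\exp(\frac12\|S_t\|_{C_t^{-1}}^2)$, which starts at $1$. Apply Ville's inequality and $C_t\preceq2(\lambda+t)I$.
\end{proof}

\citet{goranci2026} prove a Freedman-type inequality with a changing normalization. We need only the following Chernoff-type version.

\begin{lemma}\label{lem:matrix}
Let $X_1,\dots,X_N$ be adapted $m\times m$ matrices, and let $0\prec R_1\preceq R_2\preceq\cdots$ be predictable. Suppose $0\preceq X_i\preceq bR_i$ for a constant $b>0$, and let $\xi\in(0,1]$. With probability at least $1-2mN^2e^{-L}$, for all $t\le N$,
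\[
\pm\sum_{i\le t}(X_i-\E_{i-1}X_i)\preceq\xi\sum_{i\le t}\E_{i-1}X_i+\frac{bL}\xi R_t .
\]
\end{lemma}

\begin{proof}
Fix $s\in\{\xi,-\xi\}$. Let
\[
Z_t=\sum_{i\le t}\big(sX_i-(s+s^2)\E_{i-1}X_i\big),\qquad F(Z,R)=\tr\exp\big(b^{-1}R^{-1/2}ZR^{-1/2}\big).
\]
We use two facts from \citet{tropp2012}. For a fixed symmetric $C$ and a random $Y$ with $0\preceq Y\preceq I$,
\[
\E\tr e^{C+sY}\le\tr\exp\big(C+\log\E e^{sY}\big)\qquad\text{and}\qquad\log\E e^{sY}\preceq(e^s-1)\E Y .
\]
Apply them conditionally to $Y=b^{-1}R_t^{-1/2}X_tR_t^{-1/2}$. Since $e^s-1\le s+s^2$ and the trace exponential is monotone, we get $\E_{t-1}F(Z_t,R_t)\le F(Z_{t-1},R_t)$.

By the Courant--Fischer theorem, the $j$-th largest eigenvalue of $R^{-1/2}ZR^{-1/2}$ is
\[
\max_{\dim E=j}\ \min_{0\ne\psi\in E}\ \frac{\psi^\top Z\psi}{\psi^\top R\psi}.
\]
If it is positive for $R=R_t$, it is at least as large for $R=R_{t-1}$. Otherwise it contributes at most $1$ to $F$. Hence $F(Z_{t-1},R_t)\le F(Z_{t-1},R_{t-1})+m$ for $t\ge2$.

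Since $F(0,R_1)=m$, induction gives $\E F(Z_t,R_t)\le mt$. By Markov's inequality, $Z_t\preceq bLR_t$ except with probability $mte^{-L}$. Divide by $\xi$, and take a union bound over $t$ and the two signs.
\end{proof}

\end{document}
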